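\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Sequential change-point detection for compositional time series with a finite-sample null distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential change-point tests for time series are usually calibrated by a limit theorem. For the generalized Beta AR(1) model with exogenous variables, Liu and Andrews showed that the false alarm probability of a score statistic converges to a Wiener boundary-crossing probability as the training size $m$ grows. We obtain a finite-sample version. For the Beta AR($p$) model, any bounded exogenous sequence and any test statistic, we construct thresholds under which the alarm time has a prescribed distribution up to a factor $e^{\pm\eps}$. This holds for every $m$, every parameter value and every time of an unbounded monitoring period. The thresholds condition on a slightly perturbed log-likelihood function. For stationary, geometrically mixing exogenous variables, we prove that the limit theorem of Liu and Andrews survives this conditioning even when $\eps=\exp(-m^\theta)$ for a small explicit $\theta>0$. The new procedure therefore reaches the same decision as theirs with probability tending to one, under the null hypothesis and under local alternatives. It can also be made to detect every fixed parameter change with first-order optimal logarithmic delay.
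\end{abstract}

\section{Introduction}
Series of proportions, such as daily test positivity rates, are often monitored for a change in their dynamics. An alarm can be interpreted only if we know how likely it was in the absence of a change. That probability depends on unknown parameters, and on exogenous variables whose behavior may itself shift.

Liu and Andrews \cite{LA} describe such series by a generalized Beta AR(1) model. They estimate the model from $m$ observations and raise an alarm at the first time $T_0$ when a weighted score statistic exceeds a constant $c$. Their main result, Theorem 4.1, states that for fixed $N$,
\[
P(T_0\le m+Nm)\longrightarrow F(N,c)\qquad(m\to\infty),
\]
where $F$ is a boundary-crossing probability for Wiener processes. No rate is given, and the exogenous variables must form a stationary, geometrically ergodic Markov chain. We keep their statistic and change the threshold. If the model has $d$ parameters and $0<\theta<1/(2d+2)$, the resulting alarm time $T$ satisfies
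\begin{equation}\label{eq:head}
e^{-\eps}F(k/m,c)\le P(T\le m+k)\le e^{\eps}F(k/m,c),\qquad \eps=\exp(-m^\theta),
\end{equation}
for all $m$ and $k$, all parameter values and all bounded exogenous sequences. The autoregressive order is arbitrary. A rule that ignores the data could also satisfy (\ref{eq:head}). The substance of the result is that, under conditions weaker than those of \cite{LA}, the rules $T$ and $T_0$ also reach the same decision with probability tending to one.

Section \ref{sec:lit} discusses earlier ways of calibrating a monitoring procedure. Section \ref{sec:model} gives the model and its basic properties. In Section \ref{sec:null} we construct the thresholds, prove the finite-sample result (Theorem \ref{th:exact}), strengthen the limit theorem of \cite{LA} to a conditional one (Theorem \ref{th:cond}) and deduce that the two procedures agree (Theorem \ref{th:agree}). Section \ref{sec:power} treats fixed changes. The longer proofs are in the Appendix. The paper is theoretical. The procedure is randomized, and although its thresholds are quantiles of a completely known law, we give no efficient algorithm for them.

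\section{Literature Review}\label{sec:lit}
There are three main ways to control false alarms when the pre-change parameter is unknown.

The first uses a limit distribution. It goes back to \cite{CSW} and was developed for estimating functions in \cite{KK}, on which \cite{LA} builds. The recent multiscale procedure of \cite{BK} combines such a calibration with logarithmic delays for dependent data. In this work the nominal level is attained only as $m\to\infty$.

The second bounds the false alarm probability from above in finite samples. This can be done by maximizing over the nuisance parameter \cite{Du}, by concentration inequalities \cite{Yu}, or by e-processes. In particular, \cite{SR} obtains first-order optimal delays with both regimes unknown, and includes a Markov chain example. These guarantees are one-sided. They do not determine the size of the test or the distribution of the alarm time.

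The third conditions on a sufficient statistic. It underlies the conditional probability integral transformation \cite{OQ}, on-line compression models \cite{VGS}, and conformal detectors for independent data, for which optimal delays were found in \cite{BR}. Conditioning is exact, but in regression models with continuous regressors the minimal sufficient statistic can be the whole sample, and then no power remains; see \cite{BJ}. Approximate sufficiency to a fixed asymptotic order is studied in \cite{Mi}. The closest work to ours is that of Barber and Janson \cite{BJ}. They calibrate an arbitrary fixed-sample statistic by conditioning on the maximizer of a randomly perturbed log-likelihood, with an additive error that vanishes asymptotically.

We take the idea of a random perturbation from \cite{BJ}, but condition on the entire perturbed function. The error then becomes a relative one, chosen by the user, and it does not accumulate over time. The difficulty moves to showing that such a fine conditioning leaves the power intact. For this we adapt the entropy increment argument for random walks on groups \cite{KV} and the characteristic function form of Stein's method \cite{Ti}. Sequential conditioning on an updated summary follows \cite{VGS}, and thresholds with prescribed alarm rates appear in \cite{Ma}. We know of no earlier procedure for a model of this kind that satisfies (\ref{eq:head}) and retains the local power of the score test.

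\section{Generalized Beta AR($p$) Model}\label{sec:model}
Let $\mathcal A:[0,1]\to\mathbb R$ be bounded and measurable, let $\bm W_t\in\mathbb R^l$, and put
\[
Z_t=(1,\mathcal A(X_{t-1}),\dots,\mathcal A(X_{t-p}),\bm W_t^T)^T,\qquad p\ge1.
\]
For $\eta=(\tau,\beta)$, of dimension $d=p+l+2$, let $f_\eta(\cdot|z)$ be the Beta density with shapes $\tau\mu$ and $\tau(1-\mu)$, where $\operatorname{logit}\mu=\beta^Tz$. The model of \cite{LA} is
\begin{equation}\label{eq:model}
X_t\mid \{\bm W_s\}_{\text{all }s},\ \{X_s\}_{s<t}\ \sim\ f_\eta(\cdot|Z_t).
\end{equation}
Conditioning on the whole sequence $\{\bm W_s\}$ expresses that it is exogenous.

\begin{assumption}\label{as:1}
The $\bm W_t$ lie in a fixed bounded set. The parameter lies in a compact convex set $\Xi\subset(0,\infty)\times\mathbb R^{d-1}$ with nonempty interior.
\end{assumption}

Assumption \ref{as:1} holds throughout. Let $\cI$ be the $\sigma$-field generated by all $\bm W_s$ and the initial values $X_{1-p},\dots,X_0$. Under $P_\eta$ these have their actual law, and (\ref{eq:model}) holds for $t\ge1$. The true pre-change parameter is $\eta_0$, and $P_0=P_{\eta_0}$. We write
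\[
\ell_t(\eta)=\log f_\eta(X_t|Z_t),\qquad L_t=\sum_{s=1}^t\ell_s,\qquad G_t(\eta)=\nabla\ell_t(\eta),\qquad G_t=G_t(\eta_0).
\]
The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They do not depend on sample sizes, on $\eps$ or on the realized covariates.

\subsection{Properties of Beta AR($p$)}
Enclose $\Xi$ in a compact box in $(0,\infty)\times\mathbb R^{d-1}$. Let $\chi_j$, $j\in\mathbb N_0^d$, be the tensor product Chebyshev polynomials of the box, so that $|\chi_j|\le1$ on it. We identify a function $u=\sum_ju_j\chi_j$ with its coefficient sequence. Put $|j|=j_1+\dots+j_d$ and $H(x)=1-\log x-\log(1-x)$.

\begin{lemma}\label{le:basic}
(a) $\kappa[x(1-x)]^{C}\le f_\eta(x|Z_t)\le C[x(1-x)]^{\kappa-1}$. In particular, $H(X_t)$ has a uniformly bounded conditional exponential moment.

(b) On $\Xi$, the function $\ell_t$ and its derivatives up to order three are bounded by $CH(X_t)$. There is $\lambda\in(0,1)$ such that $\|\ell_t\|\le CH(X_t)$, where $\|u\|=\sup_j\lambda^{-|j|}|u_j|$.
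\end{lemma}
\begin{proof}
The shapes range over a compact subset of $(0,\infty)^2$, which gives (a). They extend holomorphically to a fixed complex neighborhood of the box, where they are bounded and their real parts are bounded away from zero. Hence $\ell_t$ is holomorphic and bounded by $CH(X_t)$ there. Cauchy's estimates bound the derivatives. A function that is holomorphic and bounded by $M$ in the Bernstein ellipse with parameter $1/\lambda$ has $j$th Chebyshev coefficient at most $2M\lambda^j$ in modulus \cite[Theorem 8.1]{Tr}. Apply this in each coordinate.
\end{proof}

\begin{lemma}\label{le:mix}
(a) Two solutions of (\ref{eq:model}) with the same parameter and covariates, but different values up to time $t$, can be coupled to agree from time $t+r$ on, except with probability $Ce^{-\kappa r}$.

(b) If $\{\bm W_t\}$ is stationary and ergodic, there is a stationary and ergodic solution $\{(X_t,\bm W_t)\}$, unique in law. If $\{\bm W_t\}$ is absolutely regular with exponentially decaying coefficients, so is this solution.
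\end{lemma}
\begin{proof}
By Lemma \ref{le:basic}(a), all the densities dominate $\kappa f_0$ for a fixed density $f_0$. Generate $X_t$ from an independent coin and uniform variable: on heads, which has probability $\kappa$, draw from $f_0$, and otherwise from the residual density. A run of $p$ heads erases the dependence on earlier values. A stretch of $r$ steps lacks such a run with probability at most $Ce^{-\kappa r}$. This proves (a) and uniqueness.

Starting from the last run before $t$ defines $X_t$ as a shift-invariant function of the present and past covariates and i.i.d.\ variables. This solution is stationary and ergodic. Except with probability $Ce^{-\kappa r}$, its values from time $r$ on are determined by the inputs from time $r/2$ on. This gives the mixing rate.
\end{proof}

\subsection{Parameter estimation}
The next assumption is not needed for the finite-sample result.

\begin{assumption}\label{as:2}
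(a) $\{\bm W_t\}$ is stationary and ergodic, and before any change the series is the stationary solution. The matrix $\E Z_tZ_t^T$ is nonsingular, and $\eta_0$ is interior to $\Xi$.

(b) $\{\bm W_t\}$ is absolutely regular with exponentially decaying coefficients.
\end{assumption}

A stationary, geometrically ergodic Markov chain satisfies (b) \cite[Theorem 3.7]{Br}, and nonsingularity of $\E Z_tZ_t^T$ is the identifiability condition implicit in \cite{LA}. So their setting is included. We need neither the Markov property nor a density for $\bm W_t$. Let $\hat\eta$ maximize $L_m$ over $\Xi$. The following lemma is standard, and for $p=1$ it is essentially in \cite{LA}.

\begin{lemma}\label{le:mle}
Under Assumption \ref{as:2}(a) and $P_0$, the $G_t$ are martingale differences, and $\Sigma=\E G_tG_t^T=-\E\nabla G_t$ is positive definite. The function $L_m/m$ converges uniformly a.s.\ to a continuous function with unique maximizer $\eta_0$, and
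\[
\hat\eta-\eta_0=(m\Sigma)^{-1}\sum_{t=1}^mG_t+o_p(m^{-1/2}).
\]
\end{lemma}
\begin{proof}
Lemma \ref{le:basic} justifies differentiation under the integral and the uniform ergodic theorem. The difference $\E\ell_t(\eta_0)-\E\ell_t(\eta)$ is a mean Kullback--Leibler divergence. It vanishes only if the shapes agree a.s., that is, if $\tau=\tau_0$ and $Z_t^T(\beta-\beta_0)=0$ a.s., which forces $\eta=\eta_0$. Likewise, $v^TG_t=0$ a.s.\ forces the derivative of both shapes in direction $v$ to vanish, so $v=0$. Consistency follows, and Taylor's formula for $\nabla L_m(\hat\eta)=0$ gives the expansion.
\end{proof}

\section{Sequential change-point detection and its distribution under the null hypothesis}\label{sec:null}
\subsection{Monitoring procedure}
The null hypothesis $H_0$ is that (\ref{eq:model}) holds with one unknown parameter at all times. The user chooses three things:
\begin{itemize}
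\item test statistics $D_t\in[0,\infty]$, $t>m$, each a measurable function of the observations up to time $t$;
\item target false alarm probabilities $\alpha_t\ge0$, $t>m$, with $A_t:=\sum_{m<s\le t}\alpha_s\le1$;
\item a tolerance $\eps\in(0,1]$.
\end{itemize}
For closed-end monitoring, $\alpha_t=0$ beyond the horizon.

Before monitoring, and independently of the data, draw one random function
\[
\xi=\sum_j\xi_j\chi_j,\qquad \xi_j\sim\text{Uniform}[-b_j,b_j]\text{ independent},\qquad b_j=\frac\eps4\prod_{i=1}^d\frac1{(j_i+1)(j_i+2)}.
\]
Then $|\xi|\le\sum_jb_j=\eps/4$ on $\Xi$. At time $t$ we condition on
\[
\cS_t=\cI\vee\sigma(L_t+\xi,\ X_{t-p+1},\dots,X_t).
\]
Fix any $\eta_*\in\Xi$ and write $P_*=P_{\eta_*}$. The alarm time $T>m$ is defined recursively. Given the rule up to time $t-1$, put
\begin{equation}\label{eq:thr}
c_t=\inf\{x\in[0,\infty]:P_*(T\ge t,\ D_t>x\mid\cS_t)\le\alpha_t\}.
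\end{equation}
If no alarm has yet occurred, stop at $t$ when $D_t>c_t$. When $D_t=c_t$, use an independent uniform variable to stop with the $\cS_t$-measurable probability that makes
\begin{equation}\label{eq:spend}
P_*(T=t\mid\cS_t)=\alpha_t.
\end{equation}
The proof of Theorem \ref{th:exact} shows that this is possible. These conditional probabilities involve neither $\eta_0$, nor the law of the covariates, nor covariates after time $t$.

\subsection{Finite-sample results under the null hypothesis}
Let $\cF_t$ be generated by $\cI$, $\xi$, and the observations and tie-breaking variables up to time $t$.

\begin{lemma}\label{le:suff}
For all $\eta\in\Xi$ and $E\in\cF_t$,
\[
e^{-\eps}P_*(E|\cS_t)\le P_\eta(E|\cS_t)\le e^\eps P_*(E|\cS_t).
\]
\end{lemma}
\begin{proof}
On $\cF_t$,
\[
\frac{dP_\eta}{dP_*}=\exp\{(L_t+\xi)(\eta)-(L_t+\xi)(\eta_*)\}\cdot\exp\{\xi(\eta_*)-\xi(\eta)\}.
\]
The first factor is $\cS_t$-measurable and cancels in Bayes' formula. The second lies between $e^{-\eps/2}$ and $e^{\eps/2}$.
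\end{proof}

\begin{theorem}\label{th:exact}
Under Assumption \ref{as:1}, the procedure is well defined. For every $m$, every $\eta\in\Xi$ and every $t>m$,
\[
e^{-\eps}\alpha_t\le P_\eta(T=t\mid\cI)\le e^\eps\alpha_t.
\]
\end{theorem}
\begin{proof}
We show by induction on $t$ that $P_*(T=s|\cS_t)=\alpha_s$ for $m<s\le t$. Given $\cS_{t-1}$, the variable $X_t$ is independent of $\cF_{t-1}$. Also $\cS_t\subset\cS_{t-1}\vee\sigma(X_t)$. So the identities for $s<t$ pass from $\cS_{t-1}$ to $\cS_t$. In particular $P_*(T\ge t|\cS_t)=1-A_{t-1}\ge\alpha_t$. Together with (\ref{eq:thr}), this gives
\[
P_*(T\ge t,D_t>c_t\mid\cS_t)\le\alpha_t\le P_*(T\ge t,D_t\ge c_t\mid\cS_t).
\]
Hence (\ref{eq:spend}) can be met, which completes the induction. Now apply Lemma \ref{le:suff} and average over $\cS_t$ given $\cI$.
\end{proof}

The error is relative, so the theorem applies to arbitrarily small levels. When $\sum_t\alpha_t=1$, it also gives the average run length up to $e^{\pm\eps}$. Trends, seasonality and change points in the covariates are all allowed.

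\subsection{Asymptotic results under the null hypothesis}
We now show that $\eps$ can be very small at no asymptotic cost.

\begin{assumption}\label{as:3}
$\eps=\eps_m\to0$, and $\eps_m\ge\exp(-m^\theta)$ for some $0<\theta<1/(2d+2)$.
\end{assumption}

Put $K_n=\log^{d+1}(2n/\eps)$. Under Assumption \ref{as:3}, $K_n\le Cn^{\theta(d+1)}$ for $n\ge m$, and $\theta(d+1)<1/2$.

The first step is to show that $L_n+\xi$ is insensitive to a local alteration of the series. Fix integers $r\ge1$ and $q\ge r+p$. The \emph{window} at $t$ has \emph{interior} $(X_t,\dots,X_{t+r-1})$. Its \emph{frame} consists of the $p$ values of $X$ on each side of the interior, together with $\bm W_t,\dots,\bm W_{t+r+p-1}$. The part of the log-likelihood that involves the interior is
\[
U_t=\ell_t+\dots+\ell_{t+r+p-1}.
\]
Under $P_0$, given all other observations, the interior has density proportional to $\exp U_t(\eta_0)$, which depends only on the frame. The interiors of windows spaced $q$ apart are independent given the remaining observations. Redraw the interior at $t$ from its conditional law, and let $v_t$ be the resulting change in $U_t$.

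Let $Q_t$ be the conditional law of $\xi+\sum_{i\ge1:\,t-iq\ge1}U_{t-iq}$ given the frames of the windows in this sum. Write $Q^v$ for the translate of a law $Q$ by $v$, and $h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Set $e_t=h^2(Q_t,Q_t^{v_t})$.

\begin{lemma}\label{le:ent}
Under $H_0$, for $n\ge q$, we have $\sum_{t=1}^n\E(e_t|\cI)\le CqK_n$. If Assumption \ref{as:2}(a) also holds, then $\E e_n\le CqK_n/n$.
\end{lemma}

The proof is in Section \ref{ap:ent}. The lemma controls one window at a time. A CUSUM statistic involves all of them, and the triangle inequality would lose a factor of at least $\sqrt{K_n}$. The next result recovers that factor by cancellation, using the fact that the coefficients of a CUSUM statistic sum to zero.

\begin{proposition}\label{pr:clt}
Suppose that $H_0$ and Assumptions \ref{as:1}--\ref{as:3} hold and $n\ge m\to\infty$. Let $a_t=a_{t,n}\in\mathbb R^d$ be nonrandom and uniformly bounded, with $\sum_{t=1}^na_t=0$. Then $Y=n^{-1/2}\sum_{t=1}^na_t^TG_t$ satisfies
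\[
\E\left|\E(e^{\mathrm iY}|\cS_n)-e^{-\operatorname{Var}(Y)/2}\right|\to0.
\]
\end{proposition}

The proof is in Section \ref{ap:clt}. We apply the proposition to the statistic of \cite{LA}. Let $S_{m,k}=\sum_{t=m+1}^{m+k}G_t(\hat\eta)$, and let $|x|_{\bm A}^2=x^T\bm Ax$ for a fixed symmetric positive definite matrix $\bm A$. Let $w(m,k)=m^{-1/2}\rho(k/m)1\{k\ge k_m\}$, where $k_m=o(m)$ and $\rho$ is continuous on $(0,\infty)$, with $\rho(u)=O(u^{-\gamma})$ at zero for some $0\le\gamma<1/2$. Put
\[
D^0_{m+k}=\max_{1\le i\le k}w^2(m,i)|S_{m,i}|^2_{\bm A},\qquad
F(s,x)=P\Big(\sup_{0<u\le s}\rho^2(u)|B_1(u)-uB_2(1)|_{\bm A}^2>x\Big),
\]
where $B_1,B_2$ are independent Wiener processes with covariance $\Sigma$, and $F(0,x)=0$. The procedure of \cite{LA} is $T_0=\inf\{t>m:D_t^0>c\}$, with $c>0$.

\begin{theorem}\label{th:cond}
Under $H_0$ and Assumptions \ref{as:1}--\ref{as:3}, for all $s,x\in(0,\infty)$ and $n=m+\lfloor sm\rfloor$,
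\[
P_0(D^0_n>x\mid\cS_n)\overset{P}{\to}F(s,x)\qquad(m\to\infty).
\]
\end{theorem}

The proof is in Section \ref{ap:cond}. Taking expectations recovers Theorem 4.1 of \cite{LA}. Their limit thus remains valid given the whole covariate sequence, and given the whole log-likelihood function to within $\exp(-m^\theta)$.

\begin{theorem}\label{th:agree}
Suppose that Assumptions \ref{as:1}--\ref{as:3} hold, $\rho>0$ and $N<\infty$. Let the targets satisfy $A_{m+\lfloor sm\rfloor}\to F(s,c)$ for $0<s\le N$. Take $D_t=D_t^0$, or more generally any $D_t\ge D_t^0$ with $P_0(D_t=D_t^0\text{ for all }t)\to1$. Then
\[
\max_{1\le k\le Nm}P\big(\{T\le m+k\}\,\triangle\,\{T_0\le m+k\}\big)\to0
\]
under $H_0$, and under every sequence of alternatives contiguous to $H_0$ on $\cF_{m+\lfloor Nm\rfloor}$.
\end{theorem}

The proof is in Section \ref{ap:agree}. Parameter changes of order $m^{-1/2}$ are contiguous, since each of the $O(m)$ observations contributes a conditional $\chi^2$-divergence of order $1/m$. So the two procedures have the same local power at every monitoring time.

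\begin{remark}
The targets $\alpha_{m+k}=F(k/m,c)-F((k-1)/m,c)$ satisfy the hypothesis of Theorem \ref{th:agree} for every $N$, and Theorem \ref{th:exact} then gives (\ref{eq:head}). As in \cite{LA}, $F$ involves $\Sigma$ for a general $\bm A$, but it is free of parameters when $\bm A=\Sigma^{-1}$. In that case $\bm A$ may be replaced in $D_t^0$ by any consistent estimator from the training sample. This changes $D^0_t$ by $o_p(1)$ uniformly in $t\le m+Nm$, so Theorems \ref{th:cond} and \ref{th:agree} are unaffected, while Theorem \ref{th:exact} holds for every statistic.
\end{remark}

\section{Power analysis against fixed changes}\label{sec:power}
Let $P_\nu$ be the law under which the parameter is $\eta_0$ up to time $\nu\ge m$, and a fixed $\eta_1\in\Xi\setminus\{\eta_0\}$ afterwards. Conditioning could destroy power if the change were visible in $\cS_t$ itself. For a logarithmic number of steps it is not.

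\begin{proposition}\label{pr:cont}
Suppose that Assumptions \ref{as:1} and \ref{as:3} hold. Let $n\ge m\to\infty$, $n\le\nu<2n$ and $t=\nu+k$, with $1\le k=O(\log n)$. Then $P_\nu$ is contiguous to $P_0$ on $\cS_t$ in each of the following cases.

(a) Assumption \ref{as:2}(a) holds.

(b) The covariates and initial values are arbitrary and nonrandom, and $\nu$ avoids a set of $O(\sqrt n)$ integers that does not depend on $\eta_1$.
\end{proposition}

The proof is in Section \ref{ap:cont}. We use it to add a mixture likelihood ratio, of the kind studied in \cite{La,SR}, to the score statistic. Let $\pi$ be the uniform law on $\Xi$, let $\Xi_t=\{\eta\in\Xi:L_t(\eta)\ge\max_\Xi L_t-\sqrt t\}$, and put
\[
R_t=\max_{m\le s<t}\frac1{(t-s)^2}\min_{\eta'\in\Xi_t}\int\exp\Big\{\sum_{i=s+1}^t\big(\ell_i(\eta)-\ell_i(\eta')\big)\Big\}\pi(d\eta),
\]
\begin{equation}\label{eq:comb}
D_t=\begin{cases}\infty,&R_t\ge t\log^3t,\\ D_t^0,&\text{otherwise.}\end{cases}
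\end{equation}
Let $I$ be the mean of $\ell_t(\eta_1)-\ell_t(\eta_0)$ under the stationary solution with parameter $\eta_1$. By Lemma \ref{le:basic}(a), the law of $Z_t$ has the same null sets under both parameters. So the argument of Lemma \ref{le:mle} gives $I>0$.

\begin{theorem}\label{th:power}
Suppose that Assumptions \ref{as:1}, \ref{as:2}(a) and \ref{as:3} hold, and use the statistic (\ref{eq:comb}). Then $P_0(D_t=D_t^0\text{ for all }t)\to1$. Moreover, let $\delta>0$, let $\nu=\nu_m\ge m$ be arbitrary, and put $t=\nu+\lceil(1+\delta)I^{-1}\log\nu\rceil$. If $\alpha_t\ge\kappa/(t\log^2t)$, then
\[
P_\nu(T\le t)\to1\qquad(m\to\infty).
\]
\end{theorem}

The proof is in Section \ref{ap:power}. The condition on $\alpha_t$ holds throughout the monitoring period if a fraction $1/\log m$ of a fixed total level is spread in proportion to $1/(t\log^2t)$. This does not affect the limit of $A_{m+\lfloor sm\rfloor}$. Hence a single procedure satisfies Theorems \ref{th:exact}, \ref{th:agree} and \ref{th:power}. By comparison, Theorem 5.1 of \cite{LA} gives detection within order $m$ steps, requires $\nu-m$ to be proportional to $m$, and assumes that the change moves the mean score.

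\begin{remark}
The delay $I^{-1}\log\nu$ is first-order optimal, by the classical change-of-measure argument \cite{La}. Let $T'$ be any stopping rule, possibly depending on $\eta_0$ and $\eta_1$, and let $k=\lfloor(1-\delta)I^{-1}\log n\rfloor$. Under Assumption \ref{as:2}(a), the likelihood ratio of the first $k$ post-change observations is at most $n^{1-\delta/2}$ with $P_\nu$-probability tending to one, uniformly in $\nu$. Since $\sum_\nu P_0(\nu<T'\le\nu+k)\le k$,
\[
\frac1n\sum_{n\le\nu<2n}P_\nu(\nu<T'\le\nu+k)\le kn^{-\delta/2}+o(1)\to0.
\]
\end{remark}

\section{Appendix}
\subsection{Proof of Lemma \ref{le:ent}}\label{ap:ent}
\emph{A bound on the total information.} For an integer $J\ge1$, let $\Pi_J$ be the product over $j$ of the uniform laws on $[-b_j-J\lambda^{|j|},\,b_j+J\lambda^{|j|}]$. If $\|u\|\le J$, the law of $\xi+u$ is at most $e^{\phi(J)}\Pi_J$, where
\[
\phi(J)=\sum_j\log\big(1+J\lambda^{|j|}/b_j\big).
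\]
We have $\lambda^{|j|}/b_j\le C\lambda^{|j|/2}/\eps$. There are $O(\log^d(2J/\eps))$ terms with $|j|\le C\log(2J/\eps)$, each of size $O(\log(2J/\eps))$, and the other terms sum to $O(1)$. So $\phi(J)\le C\log^{d+1}(2J/\eps)$. With $\Pi=\sum_J\Pi_J/(J(J+1))$, we obtain
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\text{law of }\xi+u\,\big\|\,\Pi\big)\le\phi(\|u\|+1)+2\log(\|u\|+2).
\end{equation}
The right side is increasing and concave in $\|u\|$.

\emph{Telescoping.} Let $t_1<\dots<t_M$ be the members of $\{1,\dots,n\}$ in one residue class modulo $q$. Condition on $\cI$ and on all observations outside the interiors of these windows. Then $\xi,U_{t_1},\dots,U_{t_M}$ are independent. Put $V_i=\xi+U_{t_1}+\dots+U_{t_i}$, so that $V_{i-1}$ has law $Q_{t_i}$. Write $\mathrm{MI}$ for mutual information under this conditional law. The chain rule and independence give
\[
\mathrm{MI}(U_{t_1},\dots,U_{t_i};V_i)=\mathrm{MI}(U_{t_i};V_i)+\mathrm{MI}(U_{t_1},\dots,U_{t_{i-1}};V_{i-1}).
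\]
Hence $\sum_i\mathrm{MI}(U_{t_i};V_i)=\mathrm{MI}(U_{t_1},\dots,U_{t_M};V_M)$. Mutual information is at most the mean divergence of the conditional law from any fixed law. So the last quantity is at most the conditional mean of the right side of (\ref{eq:kl}) at $u=\sum_iU_{t_i}$. By Lemma \ref{le:basic}, $\E(\|u\|\mid\cI)\le Cn$. Jensen's inequality yields
\[
\sum_i\E\{\mathrm{MI}(U_{t_i};V_i)\mid\cI\}\le CK_n.
\]

Since $h^2\le\mathrm{KL}$, the conditional mean of the squared Hellinger distance between $Q_{t_i}^{U_{t_i}}$ and the law of $V_i$ is at most $\mathrm{MI}(U_{t_i};V_i)$. The same is true with the redrawn interior. By the triangle inequality and the translation invariance of $h$, the conditional mean of $e_{t_i}$ is at most $4\,\mathrm{MI}(U_{t_i};V_i)$. Summing over the $q$ residue classes proves the first claim.

Under stationarity, $\E e_t$ depends only on the number of earlier windows that enter $Q_t$. Adding one more window at the far end convolves both $Q_t$ and $Q_t^{v_t}$ with the same law, which cannot increase $h$. So $\E e_t$ is nonincreasing in $t$, and the second claim follows. \qed

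\subsection{Proof of Proposition \ref{pr:clt}}\label{ap:clt}
Take $r=\lceil\log^2n\rceil$ and $q=2(r+p)$. Call a quantity \emph{negligible} if it is $O(n^{-M})$ for every $M$. Generate the redrawn interiors from i.i.d.\ auxiliary variables, one for each $t$, so that $(G_t,v_t)$ is stationary.

We use two facts. By Lemma \ref{le:basic}, $P(|G_t|>r)$ is negligible. By Lemma \ref{le:mix}, variables built from two stretches of the series that are at least $r$ apart have a joint law within negligible total variation of the product law. By Cauchy--Schwarz, treating them as independent then has a negligible effect on the mean of any function whose second moment is polynomially bounded under both laws.

\emph{Step 1: reserving an initial stretch.} Fix $\delta\in(0,1/2)$, and put $t_0=\lceil\delta n\rceil$ and $\mathcal T=\{t_0,\dots,n-q\}$. Set $a_t$ to zero outside $\mathcal T$, and subtract from the remaining $a_t$ their average. The $G_t$ are orthogonal, so this changes $Y$ by $O(\sqrt\delta)+o(1)$ in $L^2$. As $\delta$ is arbitrary, we may assume that $a_t=0$ outside $\mathcal T$. From now on sums run over $\mathcal T$, and constants may depend on $\delta$.

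Let $Q=Q_{t_0}$, and call the windows that enter it \emph{reserved}. Their frames end more than $r$ steps before the frame of any window in $\mathcal T$ begins. Thus, for every $t\in\mathcal T$, the law of $(Q,v_t)$ is within negligible distance of one and the same product law. With $h_t=h(Q,Q^{v_t})$, Lemma \ref{le:ent} at time $t_0$ gives
\begin{equation}\label{eq:ht}
\E h_t^2\le\omega:=CrK_n/n,\qquad t\in\mathcal T.
\end{equation}

\emph{Step 2: a differential equation.} Let $\psi$ be $\cS_n$-measurable and complex, with $|\psi|\le1$. Write $\psi=\psi(L_n+\xi)$, suppressing its other arguments. Let $L'$ be $L_n$ minus the terms $U$ of the reserved windows. Integrating out $\xi$ and the reserved interiors, on which $Y$ does not depend, gives
\[
\Phi(u):=\E\psi e^{\mathrm iuY}=\E\bar\psi e^{\mathrm iuY},\qquad\bar\psi=\int\psi(L'+y)\,Q(dy).
\]
Let $Y_t$ and $\bar\psi_t$ be the values of $Y$ and $\bar\psi$ after the interior at $t$ is redrawn. The suppressed arguments do not change, so $\bar\psi_t=\int\psi(L'+y)Q^{v_t}(dy)$ and $|\bar\psi-\bar\psi_t|\le2h_t$. The redrawn series has the law of the original one. Hence $Y-Y_t$ is $O(r/\sqrt n)$ in every $L^M$.

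Put $g_t=n^{-1/2}a_t^TG_t$. Given the covariates and the past, $G_t$ has mean zero. By Lemma \ref{le:mix}(a), the conditional law of $(X_s)_{s\ge t+r}$ varies with $X_t$ by at most $Ce^{-\kappa r}$ in total variation. Therefore the conditional mean of $G_t$, given all observations outside the interior at $t$, is negligible in $L^1$. It is bounded in $L^4$, so it is also negligible in $L^2$. The redrawn interior is conditionally independent of the original one. Consequently $\E g_t\bar\psi_te^{\mathrm iuY_t}$ and $\E g_tY_t$ are negligible. Uniformly in $\psi$ and $0\le u\le1$, we obtain $\Phi'(u)=\mathrm i(E_1+E_2-E_3)+o(1)$, where
\begin{align*}
E_1&=\sum_t\E\,g_t\bar\psi\,(e^{\mathrm iuY}-e^{\mathrm iuY_t}),\\
E_2&=\sum_t\E\,g_t(\bar\psi-\bar\psi_t)\,e^{\mathrm iuY},\\
E_3&=\sum_t\E\,g_t(\bar\psi-\bar\psi_t)(e^{\mathrm iuY}-e^{\mathrm iuY_t}).
\end{align*}

\emph{Step 3: the terms $E_1$ and $E_3$.} H\"older's inequality and (\ref{eq:ht}) give $|E_3|\le Cr\sqrt\omega\to0$. By Taylor's formula,
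\[
E_1=\mathrm iu\,\E\bar\psi e^{\mathrm iuY}\Gamma+O(r^2/\sqrt n),\qquad\Gamma=\sum_tg_t(Y-Y_t).
\]
By Step 2, $\E\Gamma=\operatorname{Var}Y+o(1)$. The summands of $\Gamma$ are $O(r/n)$ in $L^2$, and those at least $q$ apart have negligible covariance. So $\operatorname{Var}\Gamma=O(r^3/n)$, and $E_1=\mathrm iu\operatorname{Var}(Y)\Phi(u)+o(1)$.

\emph{Step 4: the term $E_2$.} The function $y\mapsto\psi(L'+y)$ is the same for all $t$. Hence
\[
|E_2|\le\E\Big\|\sum_tg_t(Q^{v_t}-Q)\Big\|_{\rm var},
\]
where $\|\cdot\|_{\rm var}$ is the total variation norm of a signed measure. Let $z_t$ be the density of the part of $Q^{v_t}$ that is absolutely continuous with respect to $Q$. It has a jointly measurable version, because the sequence space is standard Borel. Put $\zeta_t=\min(z_t,2)-1$. For $z\ge0$ we have $|\min(z,2)-1|\le3|\sqrt z-1|$ and $(z-2)_+\le2(\sqrt z-1)^2$. The mass of the singular part is included in $h_t^2$. It follows that
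\[
|\zeta_t|\le1,\qquad\|\zeta_t\|_{L^2(Q)}\le3h_t,\qquad\|Q^{v_t}-Q-\zeta_tQ\|_{\rm var}\le2h_t^2.
\]
Therefore
\begin{equation}\label{eq:E2}
|E_2|\le\E\Big\|\sum_tg_t\zeta_t\Big\|_{L^2(Q)}+2\sum_t\E|g_t|h_t^2.
\end{equation}
The last term is at most $C\sqrt n\,r\omega+o(1)=Cr^2K_n/\sqrt n+o(1)$. It tends to zero by Assumption \ref{as:3}.

In the first term of (\ref{eq:E2}) we may take $Q$ independent of $(G_t,v_t)_{t\in\mathcal T}$, at negligible cost. Given $Q$, the sequence $G_t\zeta_t$ is then stationary with values in the Hilbert space $L^2(Q)^d$. Since $\sum_ta_t=0$, subtracting its mean leaves $\sum_tg_t\zeta_t$ unchanged. After this centering, terms at least $q$ apart have a negligible mean inner product, uniformly in $Q$ because $|\zeta_t|\le1$. Bounding the other pairs by Cauchy--Schwarz,
\[
\E\Big\|\sum_tg_t\zeta_t\Big\|^2_{L^2(Q)}\le Cq\,\E|G_{t_0}|^2h_{t_0}^2+o(1)\le Cr^3\omega+o(1)\to0.
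\]

We have shown that $\Phi'(u)=-u\operatorname{Var}(Y)\Phi(u)+o(1)$, uniformly in $\psi$ and $u$. As $\operatorname{Var}Y$ is bounded, $\E\psi e^{\mathrm iY}=e^{-\operatorname{Var}(Y)/2}\,\E\psi+o(1)$ uniformly in $\psi$. Taking the supremum over $\psi$ proves the proposition. \qed

\subsection{Proof of Theorem \ref{th:cond}}\label{ap:cond}
We first record the properties of $F$. Since $\gamma<1/2$, the process $\rho(u)(B_1(u)-uB_2(1))$ extends continuously by zero to $u=0$. The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function that is strictly increasing on $[0,\infty)$; see \cite{Bo}. So $F$ is continuous on $[0,\infty)\times(0,\infty)$. If $\rho>0$ and $s>0$, it is strictly decreasing in $x$.

Put
\[
C_k=m^{-1/2}\Big(\sum_{t=m+1}^{m+k}G_t-\frac km\sum_{t=1}^mG_t\Big).
\]
Taylor's formula and Lemmas \ref{le:basic} and \ref{le:mle} give, uniformly in $k$,
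\[
|m^{-1/2}S_{m,k}-C_k|\le\frac km\Big\{O_p(1)\Big|\frac1k\sum_{t=m+1}^{m+k}\nabla G_t+\Sigma\Big|+o_p(1)\Big\}.
\]
By stationarity and the ergodic theorem, the expression in braces is $O_p(1)$ uniformly in $k$, and $o_p(1)$ uniformly in $k\ge\sqrt m$. The function $u\rho(u)$ is bounded on $(0,s]$ and tends to zero at zero. So $m^{-1/2}S_{m,k}$ may be replaced by $C_k$ in $\sqrt{D_n^0}$, with an error $o_p(1)$.

The H\'ajek--R\'enyi inequality for martingales gives, for $0<\delta<1$,
\[
P_0\Big(\max_{k\le\delta m}|\rho(k/m)C_k|>y\Big)\le Cy^{-2}\delta^{1-2\gamma}.
\]
By the invariance principle for stationary ergodic square-integrable martingale differences \cite[Theorem 18.3]{Bi}, $C_{\lfloor mu\rfloor}$ converges weakly to $B_1(u)-uB_2(1)$ on $[0,s]$. Hence $D^0_n$ is approximated arbitrarily well in probability, as $m\to\infty$, by the maximum of $\rho^2(u)|C_{\lfloor mu\rfloor}|^2_{\bm A}$ over a fixed finite grid. By Markov's inequality, this approximation also holds for conditional probabilities given $\cS_n$.

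Every linear combination of the $C_{\lfloor mu\rfloor}$ on the grid has the form of $Y$ in Proposition \ref{pr:clt}, because the coefficients of each $C_k$ sum to zero. Its variance converges to that of the same combination of the limit process. So the conditional characteristic function of the grid vector converges in probability, at each argument, to the Gaussian one. Its conditional law therefore converges weakly in probability. Refining the grid and using the continuity of $F$ completes the proof. \qed

\subsection{Proof of Theorem \ref{th:agree}}\label{ap:agree}
By contiguity it suffices to work under $P_0$. Given $\cS_t$, future observations are independent of $\cF_t$. So, for $E\in\cF_n$, the sequence $P_0(E|\cS_t)=P_0(E|\cS_t,\cS_{t+1},\dots)$, $t\ge n$, is a reverse martingale. For any constant $y$, Doob's inequality gives
\begin{equation}\label{eq:doob}
P_0\Big(\sup_{t\ge n}|P_0(E|\cS_t)-y|>x\Big)\le x^{-1}\,\E|P_0(E|\cS_n)-y|.
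\end{equation}

Fix $\delta\in(0,c)$ and $s_0\in(0,N)$. By the properties of $F$, there is a grid $s_0<s_1<\dots<s_M=N$ with $F(s_{i-1},c-\delta)>F(s_i,c)$ for each $i$. Put $n_i=m+\lfloor s_im\rfloor$. Lemma \ref{le:suff}, Theorem \ref{th:cond} and (\ref{eq:doob}) show that, uniformly in $n_{i-1}\le t\le n_i$,
\[
P_*(D_t>c-\delta\mid\cS_t)\ge e^{-\eps}P_0(D^0_{n_{i-1}}>c-\delta\mid\cS_t)=F(s_{i-1},c-\delta)+o_p(1).
\]
On the other hand, $A_t\le F(s_i,c)+o(1)$. Recall that $P_*(T<t|\cS_t)=A_{t-1}$. With probability tending to one we therefore have, for all $n_0\le t\le n_M$,
\[
P_*(T\ge t,\ D_t>c-\delta\mid\cS_t)>A_t-A_{t-1}=\alpha_t,
\]
and so $c_t\ge c-\delta$. An alarm at such a time then implies $D_t\ge c-\delta$. Since $D_t^0$ is nondecreasing, it follows that uniformly in $t\le n_M$,
\begin{equation}\label{eq:one}
P_0(T\le t<T_0)\le P_0(c-\delta\le D_t^0\le c)+F(s_0,c)+o(1).
\end{equation}

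Take any sequence $t=m+k\le n_M$ with $k/m\to u\in[0,N]$. By Theorems \ref{th:exact} and \ref{th:cond}, monotonicity in $t$ and the continuity of $F$, both $P_0(T\le t)$ and $P_0(T_0\le t)$ tend to $F(u,c)$. The right side of (\ref{eq:one}) tends to $F(u,c-\delta)-F(u,c)+F(s_0,c)$, which can be made arbitrarily small. So $P_0(T\le t<T_0)\to0$. The two alarm probabilities have the same limit, so $P_0(T_0\le t<T)\to0$ as well. Compactness of $[0,N]$ gives the uniform statement. \qed

\subsection{Proof of Proposition \ref{pr:cont}}\label{ap:cont}
We use an elementary comparison. Suppose that two laws on $(0,1)^M$, with $M$ fixed, have densities at most $C\prod_i[x_i(1-x_i)]^{\kappa-1}$ and at least $\kappa\prod_i[x_i(1-x_i)]^{C}$, respectively. Write $\E'$ and $\E''$ for their expectations. Splitting according to whether all $x_i$ lie in $[u,1-u]$ gives
\begin{equation}\label{eq:comp}
\E'g\le Cu^\kappa+Cu^{-C}\E''g\qquad\text{for }0\le g\le2,\ 0<u<1/2.
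\end{equation}

Take $r=1$ and $q=\lceil\log^2n\rceil$ in Lemma \ref{le:ent}, and define $b>0$ by $2b=1/2-\theta(d+1)$. We claim that under $P_0$, for large $n$,
\begin{equation}\label{eq:good}
\E e_s\le n^{-b},\qquad\nu<s\le t.
\end{equation}
In case (a) this follows from the second part of the lemma. In case (b), the first part shows that the inequality fails for at most $Cqn^{1/2-b}$ values $s\le3n$. Exclude every $\nu$ within distance $q$ of such a value. This removes $O(\sqrt n)$ integers.

Continue the series after time $\nu$ in two conditionally independent ways: $x$ with parameter $\eta_1$, and $y$ with parameter $\eta_0$. Let $s_*=\max(\nu,t-p)$. For $\nu\le s\le s_*$, let the $s$th \emph{hybrid} be the series that follows $y$ on $(\nu,s]$ and $x$ on $(s,t]$. Hybrid $\nu$ has law $P_\nu$.

Hybrids $s-1$ and $s$ differ only at time $s$. They have the same last $p$ values, and their log-likelihoods differ by the change $v$ in $U_s$ caused by replacing $x_s$ with $y_s$. For large $n$, the windows that enter $Q_s$ end, together with their frames, before $\nu-p$. Given all other observations, their interiors thus have the same law as under $P_0$. Integrate out these interiors and $\xi$. The probabilities that the two hybrids assign to any event in $\cS_t$ then differ by at most $\E h(Q_s,Q_s^v)$.

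Condition on the covariates and on the series up to time $s-q+p$, which fixes $Q_s$. Then $v$ is a function of $2p+2$ values: the two at time $s$, and the $p$ on each side. By Lemma \ref{le:basic}(a), their joint density satisfies the upper bound required for (\ref{eq:comp}). Under $P_0$, $v_s$ is the same function of $X_{s-p},\dots,X_{s+p}$ and the redrawn value. The conditional density of the redrawn value is a product of $p+1$ model densities divided by its integral. So Lemma \ref{le:basic}(a) gives the required lower bound for the joint density of these variables. By (\ref{eq:comp}) and (\ref{eq:good}),
\[
\E h(Q_s,Q_s^v)\le Cu^\kappa+Cu^{-C}n^{-b/2}.
\]
If $u$ is a suitably small negative power of $n$, the right side is bounded by a negative power of $n$. There are $O(\log n)$ hybrids, so the laws of hybrids $\nu$ and $s_*$ on $\cS_t$ differ by $o(1)$ in total variation.

Hybrid $s_*$ follows the null law except for its last $t-s_*\le p$ values. Applying (\ref{eq:comp}) conditionally to those values gives, for $E\in\cS_t$ and each fixed $u$,
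\[
P_\nu(E)\le o(1)+Cu^\kappa+Cu^{-C}P_0(E).
\]
Hence $P_0(E)\to0$ implies $P_\nu(E)\to0$. \qed

\subsection{Proof of Theorem \ref{th:power}}\label{ap:power}
First work under $P_0$, at any time $t>m$. Cover $\Xi$ by a $1/t$-net of $O(t^d)$ points. At each point of the net, $\exp\{L_t(\eta)-L_t(\eta_0)\}$ has mean one. Moving to the nearest point of the net changes $L_t$ by at most $Ct^{-1}\sum_{s\le t}H(X_s)$, which has a bounded fourth moment. So
\[
P_0(\eta_0\notin\Xi_t)\le Ct^de^{-\sqrt t/2}+Ct^{-2}\le Ct^{-2}.
\]
If $\eta_0\in\Xi_t$, bound the minimum in $R_t$ by its value at $\eta'=\eta_0$, and the maximum by a sum. The resulting variable has mean at most $\sum_ii^{-2}<2$. Thus
\begin{equation}\label{eq:rare}
P_0(D_t=\infty)\le C/(t\log^3t).
\end{equation}
Summing over $t>m$ proves the first claim.

Now let $t=\nu+k$, with $k=\lceil(1+\delta)I^{-1}\log\nu\rceil$. By (\ref{eq:thr}), $c_t=\infty$ implies $P_*(D_t=\infty|\cS_t)\ge\alpha_t$. Lemma \ref{le:suff}, Markov's inequality and (\ref{eq:rare}) give
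\[
P_0(c_t=\infty)\le e^\eps P_0(D_t=\infty)/\alpha_t\le C/\log t\to0.
\]
Since $c_t$ is $\cS_t$-measurable, Proposition \ref{pr:cont}(a) with $n=\nu$ gives $P_\nu(c_t=\infty)\to0$.

It remains to show that $P_\nu(D_t=\infty)\to1$. The post-change terms contribute $O_p(k)$ to $L_t$, uniformly on $\Xi$. So Lemma \ref{le:mle} gives $\sup_{\eta'\in\Xi_t}|\eta'-\eta_0|=o_p(1)$. By Lemma \ref{le:mix}, the post-change series can be coupled to agree with the stationary solution for $\eta_1$ after $O_p(1)$ steps. The ergodic theorem gives
\[
\frac1k\sum_{i=\nu+1}^t\big(\ell_i(\eta_1)-\ell_i(\eta_0)\big)\overset{P}{\to}I.
\]
In $R_t$, take $s=\nu$ and restrict the integral to $|\eta-\eta_1|\le1/k$. By convexity of $\Xi$, this set has $\pi$-measure at least $\kappa k^{-d}$. Lemma \ref{le:basic}(b) then yields
\[
\log R_t\ge k(I-o_p(1))-C\log k\ge(1+\delta-o_p(1))\log\nu.
\]
This exceeds $\log(t\log^3t)$ with probability tending to one. On the event $\{c_t<\infty=D_t\}$ we have $T\le t$. \qed

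\end{document}
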